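# Right-Hand Sides without Lagrange Multiplier Processes in Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the right-hand sides at which a nonconvex set-valued program has no Lagrange multiplier process. The constraints take values in a separable Banach space ordered by a closed convex cone. For scalar objectives, the value function is only assumed to be bounded and lower semicontinuous.

When the space is reflexive and the cone is solid with a bounded base, these exceptional sets are exactly the $G_\delta$ sets in which no relaxation path spends positive time. This follows from an exact min–max formula, valid for all analytic sets. It also yields a randomization property: if an analytic set contains a right-hand side with a multiplier for each program, then one probability measure on that set produces multipliers almost surely for all programs.

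Conversely, the randomization property forces the cone to be solid. For normal cones it forces the space to be reflexive, and for normal cones in superreflexive spaces it forces a bounded base. As an application, we obtain a dichotomy for multiplier processes of compact vector programs.

## 1. Introduction

There are two ways to secure a Lagrange multiplier for a nonconvex program. The first is to assume regularity at the given right-hand side. García-Castaño and Melguizo-Padial [13] take this route. They use closed convex processes as multipliers, and their basic regularity hypothesis is that the value map is Lipschitzian at the reference point. This hypothesis concerns all the perturbed problems at once, and it is rarely visible in the data.

The second way is to move the right-hand side. Ekeland's principle [10] gives multipliers on a dense set. For finitely many inequalities, Clarke's calmness theorem [9] gives them almost everywhere. Neither result says which sets of right-hand sides must contain one with a multiplier, or whether sampling will find it. We study these questions for infinite-dimensional constraints, which are the setting of [13].

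### 1.1. Motivation and main contributions

Let the constraint space $Z$ be a separable Banach space, ordered by a closed convex cone $K$. We consider scalar programs whose value function is bounded and lower semicontinuous. Given $e\in\operatorname{int}K$, a relaxation path is a schedule of right-hand sides that increases at rate at least $e$. Let $\ell(E)$ be the supremum of the times that such paths spend in a set $E$.

Our first result, Theorem 3.3, assumes that $Z$ is reflexive and that $K$ is solid with a bounded base. For every analytic set $E$, it identifies $\ell(E)$ with the infimal oscillation of a value function whose exact penalty parameter exceeds one throughout $E$. This determines the exceptional sets completely. It also shows that whenever an analytic set guarantees a multiplier for every program, sampling along one fixed path in that set does so almost surely.

Our second result, Theorem 3.4, is a converse. This sampling conclusion fails for:

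- every cone with empty interior;
- every normal cone in a nonreflexive space;
- every normal cone without a bounded base in a superreflexive space.

For instance, $C[0,1]$ with its usual order has a closed subset that contains a right-hand side with a multiplier for every program, although each of its compact subsets is entirely exceptional for some program. Interior points and bounded bases enter [13] as sufficient conditions on other cones. For the constraint cone, they turn out to be necessary in the sense above.

Among normal cones, one case remains undecided: solid cones without a bounded base in reflexive spaces that are not superreflexive.

### 1.2. Structure of the paper

Section 2 introduces paths and width. Section 3 states the main theorems and reduces the first to an identity between width and $\ell$. Section 4 proves that identity, and Section 5 proves the converse. Section 6 treats vector objectives.

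### 1.3. Relation to prior work

The equivalence of calmness and exact penalization is due to Clarke [9] and Burke [8]. Borwein, Burke and Lewis [7] proved almost everywhere Gâteaux differentiability of functions on separable Banach spaces that are monotone for a solid cone. Exact descriptions of exceptional sets on the line go back to Zahorski [19].

Width and width functions were introduced in $\mathbb R^n$ by Alberti, Csörnyei and Preiss [1]. Proposition 3.7 adapts their construction and its localization by Maleva and Preiss [18]. The latter paper also reports an unpublished theorem of Máthé: a Borel subset of $\mathbb R^n$ that is null on all curves directed by a circular cone has width zero for every narrower cone. This is the closest earlier result, and we regard the qualitative finite-dimensional case of Theorem 3.3 as belonging to that line of work. Related results for compact metric spaces appear in [2, 5]. The new difficulty in Section 4 is the lack of local compactness.

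Several other ideas are borrowed. The capacity on a tree in Section 4 is of a kind used in gambling theory [17]. As we recall it, Máthé's argument also uses a game. The potential in Lemma 4.6 follows Blackwell's approachability argument [6]. Section 5 combines a variant of Erdős's space [11] with James's triangular systems [14] and Assouad's multiscale embedding [3].

## 2. Preliminaries and Notation

Throughout, $Z\ne\{0\}$ is a separable real Banach space and $K\subsetneq Z$ is a closed convex cone, possibly $\{0\}$. Its dual cone is $K^*$. We write $p\le q$ if $q-p\in K$, and $[p,q]=(p+K)\cap(q-K)$. For sets, $E_1\le E_2$ means that $p\le q$ for all $p\in E_1$ and $q\in E_2$. Closed and open balls are denoted by $B(z,r)$ and $B^\circ(z,r)$, and Lebesgue measure on $\mathbb R$ by $|\cdot|$.

The cone is *solid* if it has interior points. It is *normal* if, for some constant $c$, $0\le p\le q$ implies $\|p\|\le c\|q\|$. A nonzero cone has a *bounded base* exactly when some $f\in Z^*$ satisfies
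$$f(k)\ge\|k\|\qquad(k\in K).\tag{1}$$
Such a cone is normal. A set is *analytic* if it is empty or a continuous image of a Polish space. All Borel sets are analytic.

Besides standard Banach space theory [12], we use the following results.

- **(F1)** A separable reflexive space has an equivalent norm that is Fréchet differentiable off the origin. Each of its nonempty closed bounded convex subsets has slices of arbitrarily small diameter [12].
- **(F2)** For every normalized basic sequence $(k_n)$ in a superreflexive space, there are $p>1$ and $c$ such that $\|\sum a_nk_n\|\le c(\sum|a_n|^p)^{1/p}$ for all finitely supported $(a_n)$ [15].
- **(F3)** Let $w$ be a monotone $[0,\infty]$-valued function on all subsets of a Polish space. Suppose that it is continuous along increasing countable unions, and finite and outer regular on compact sets. Then $w(E)=\sup\{w(Q):Q\subset E\text{ compact}\}$ for every analytic $E$ (Choquet's theorem, [16, Theorem 30.13]).

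Whenever $K$ is solid, we fix $e\in\operatorname{int}K$ and rescale the norm so that
$$-\|h\|e\le h\le\|h\|e\qquad(h\in Z).\tag{2}$$
Since $K\neq Z$, the inequality $te\le h$ then implies $t\le\|h\|$.

**Definition 2.1.** Let $K$ be solid. A *relaxation path*, or simply a *path*, is a continuous map $\gamma:S\to Z$, with $S\subset\mathbb R$ compact, such that
$$\gamma(t)-\gamma(s)\ge(t-s)e\qquad(s,t\in S,\ s\le t).$$
The *length* and the *width* of $E\subset Z$ are
$$\ell(E)=\sup\{|S|:\gamma:S\to E\text{ is a path}\},\qquad w(E)=\inf\{\ell(O):O\supset E\text{ open}\}.$$

Affine interpolation extends a path to the convex hull of $S$. Inner regularity gives $|\gamma^{-1}(E)|\le\ell(E)$ for Borel $E$. Also $\ell(E)\le w(E)\le\operatorname{diam}E$.

**Lemma 2.2.** *Let $K$ be solid.*

1. *If $E_1\le E_2$, then $\ell(E_1\cup E_2)\ge\ell(E_1)+\ell(E_2)$.*
2. *If $Q$ is compact, then $w(Q)=\ell(Q)$.*

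*Proof.* (1) Translate time so that a given path in $E_1$ ends at $0$ and a given path in $E_2$ starts at $0$. Delete $[0,\delta)$ from the second domain, join the paths, and let $\delta\downarrow0$.

(2) Let $0<a<w(Q)$. Choose paths $\gamma_n:S_n\to Q+B^\circ(0,1/n)$ with $|S_n|>a$ and $\min S_n=0$. The sets $S_n$ are uniformly bounded. Hence a subsequence of the compact sets
$$\{(t,z)\in S_n\times Q:\|z-\gamma_n(t)\|\le1/n\}$$
converges in the Hausdorff metric to a compact set $W$. Its projection $S$ on $\mathbb R$ is the limit of the corresponding $S_n$, so $|S|\ge a$. If $(s,y),(t,z)\in W$ and $s<t$, then $z-y\ge(t-s)e$. A Borel selection from $W$ and Lusin's theorem now give $\ell(Q)\ge a$. ∎

## 3. The Optimization Problem and Its Exceptional Right-Hand Sides

Given a set $\Omega$ and maps $F:\Omega\rightrightarrows\mathbb R$ and $G:\Omega\rightrightarrows Z$, consider
$$\text{Minimize }F(x)\quad\text{subject to }x\in\Omega,\ z\in G(x)+K.\tag{$P(z)$}$$
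Let $V(z)$ be the union of the sets $F(x)$ over feasible $x$, and put $v(z)=\inf V(z)$. The function $v$ is nonincreasing for the order of $Z$.

We call the program, and $v$, *admissible* if $v$ is bounded and lower semicontinuous on $Z$. We write $\operatorname{osc}v=\sup v-\inf v$. Every bounded, lower semicontinuous, nonincreasing function arises in this way: take $\Omega=Z$, $F(x)=\{v(x)\}$ and $G(x)=\{x\}$. A program with continuous single-valued data on a compact set becomes admissible after adding one always feasible point of large cost.

In [13, Definition 3.10 and Proposition 3.11], scalar multiplier processes are identified with the epigraphs of lower semicontinuous sublinear functions $\varphi:Z\to\mathbb R$. For $(P(z))$, the required condition is
$$-\varphi(h)<r-v(z)\qquad(h\ne0,\ r\in V(z+h)).$$
Such a function is continuous, because $Z$ is a Banach space. Consequently, a multiplier process exists if and only if, for some $\mu\ge0$,
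$$v(z+h)\ge v(z)-\mu\|h\|\qquad(h\in Z).\tag{3}$$
For sufficiency, take $\varphi=(\mu+1)\|\cdot\|$.

**Definition 3.1.** The *exceptional set* $N(v)$ consists of the points $z$ at which (3) fails for every $\mu$. If $K$ is solid, we also define
$$\mu_v(z)=\sup_{s>0}\frac{v(z)-v(z+se)}{s}.$$

By lower semicontinuity, $N(v)$ is a $G_\delta$ set. The number $\mu_v(z)$ is the least exact penalty parameter for the penalty $h\mapsto\min\{s\ge0:h\le se\}$. By (2), $N(v)=\{\mu_v=\infty\}$.

**Definition 3.2.** A set $E$ is *universal* if $E\not\subset N(v)$ for every admissible $v$. A Borel probability measure $\nu$ is *safe* if $\nu(N(v))=0$ for every admissible $v$. The pair $(Z,K)$ has the *randomization property* if every analytic universal set carries a safe measure, that is, has a Borel subset on which a safe measure is concentrated.

We can now state the main results.

**Theorem 3.3.** *Let $Z$ be reflexive, and let $K$ be solid with a bounded base.*

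1. *For every analytic set $E\subset Z$, with the convention $\inf\varnothing=\infty$,*
$$\inf\{\operatorname{osc}v:\ v\text{ admissible},\ \mu_v>1\text{ on }E\}=\ell(E).$$
2. *A set $E$ equals $N(v)$ for some admissible $v$ if and only if it is a $G_\delta$ set with $\ell(E)=0$. The function $v$ can be chosen continuous.*
3. *An analytic set $E$ is universal if and only if $\ell(E)>0$. The pair $(Z,K)$ has the randomization property.*

**Theorem 3.4.** *Suppose that every closed universal subset of $Z$ carries a safe measure.*

1. *The cone $K$ is solid.*
2. *The set $\Sigma=\{\xi\in K^*:\xi(e)=1\}$ is weakly compact. If $K$ is normal, then $Z$ is reflexive.*
3. *If $K$ is normal and $Z$ is superreflexive, then $K$ has a bounded base.*

Together they give the following equivalence.

**Corollary 3.5.** *Let $K$ be normal. Assume that $Z$ is superreflexive, or that $Z$ is nonreflexive, or that $K$ has a bounded base. Then $(Z,K)$ has the randomization property if and only if $Z$ is reflexive and $K$ is solid with a bounded base.*

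**Example 3.6.** The cone $\{(t,x)\in\mathbb R\times L^p[0,1]:\|x\|_p\le t\}$ has the randomization property for $1<p<\infty$, but not for $p=1$. The property fails for the positive cones of $C[0,1]$ and of $L^p[0,1]$, $1\le p<\infty$. It also fails for $\{(t,x)\in\mathbb R\times L^2[0,1]:\|x^-\|_2\le t\}$, which is a normal solid cone in a Hilbert space.

The next proposition translates these questions into geometry. It does not require reflexivity.

**Proposition 3.7.** *Let $K$ be solid and $E\subset Z$.*

1. *The infimum in Theorem 3.3(1) equals $w(E)$.*
2. *The set $E$ is universal if and only if $w(E)>0$.*
3. *The set $E$ carries a safe measure if and only if $\ell(E)>0$.*
4. *If $K$ has a bounded base and $E$ is a $G_\delta$ set with $w(E)=0$, then $E=N(v)$ for a continuous admissible $v$.*

*Proof.* Let $v$ be admissible and $\mu>0$. The set $\{\mu_v>\mu\}$ is open, because $v$ is lower semicontinuous and $z'+(s+\|z'-z\|)e\ge z+se$.

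Take a path $\gamma:S\to\{\mu_v>\mu\}$ and extend it to $\mathbb R$, with velocity $e$ outside the convex hull of $S$. For each $t\in S$, the nonincreasing function $v\circ\gamma$ drops by more than $\mu s$ between $t$ and $t+s$, for some $s>0$. Start at $\min S$ and repeat from the first uncovered point, transfinitely if necessary. This covers $S$ by countably many disjoint intervals $[t,t+s)$ of that kind. Therefore
$$\ell(\{\mu_v>\mu\})\le\operatorname{osc}v/\mu.\tag{4}$$

In the other direction, let $O$ be open with $\ell(O)<\infty$, and put
$$u_O(z)=\ell(O\cap(z+K)).$$
This function is nonincreasing and takes values in $[0,\ell(O)]$. Deleting the times before $\min S+s$ from a path shows that $u_O(z)-u_O(z+se)\le s$. Hence $u_O$ is $1$-Lipschitz, by (2). Lemma 2.2(1) gives
$$u_O(z)-u_O(z+se)=s\qquad(z\in O,\ s>0\text{ small}).\tag{5}$$

(1) Use (4) and the functions $(1+\varepsilon)u_O$.

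(2) By (4), $w(N(v))=0$. Conversely, if $w(E)=0$, choose open sets $O_n\supset E$ with $\ell(O_n)\le2^{-n}$. Then $E\subset N(\sum_nu_{O_n})$, by (5).

(3) Let $\gamma:S\to E$ be a path with $|S|>0$. The image under $\gamma$ of normalized Lebesgue measure is safe, since $\ell(N(v))=0$ for every admissible $v$. Conversely, a safe measure carried by $E$ charges a compact set $Q\subset E$. Then $Q$ is universal, so $\ell(Q)=w(Q)>0$.

(4) Write $E=\bigcap_{n\ge1}O_n$, where the sets $O_n\ne Z$ are open and decreasing. For $i\ge1$, put
$$\chi_{n,i}=\min\{1,i\,d(\cdot,O_n^c)\}-\min\{1,(i-1)d(\cdot,O_n^c)\}.$$
These functions are nonnegative and $2i$-Lipschitz. For fixed $n$, their sum is pointwise finite and equals the indicator of $O_n$. Let $u_{n,i}=u_O$ for an open set $O\supset E$ with $\ell(O)\le2^{-n-i}/(2i)$. The function $g=\sum_{n,i}\chi_{n,i}u_{n,i}$ is continuous and satisfies
$$\Big|g(z+h)-g(z)-\sum_{n,i}\chi_{n,i}(z)\big(u_{n,i}(z+h)-u_{n,i}(z)\big)\Big|\le\|h\|.$$

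With $f$ as in (1), it follows that $g-f$ is nonincreasing. If $z\notin O_m$, then $|g(z+h)-g(z)|\le m\|h\|$ for all $h$. If $z\in E$, then (5) shows that, for each $m$, the function $g-f$ drops by at least $ms$ from $z$ to $z+se$ when $s$ is small. Thus $v=\arctan(g-f)$ has $N(v)=E$. ∎

For comparison, we settle the unordered formulation used in [13]. There, Ekeland's density theorem is the only restriction on a $G_\delta$ set.

**Proposition 3.8.** *If $K=\{0\}$, the exceptional sets of admissible programs are exactly the $G_\delta$ sets with empty interior.*

*Proof.* By Ekeland's principle, every point lies within $\operatorname{osc}v/\mu$ of a point satisfying (3). Hence $N(v)$ has empty interior.

Conversely, let $E$ be a $G_\delta$ set with empty interior. Write $Z\setminus E$ as an increasing union of closed sets $H_n$. By adding maximal separated subsets of $Z\setminus E$, arrange that $d(\cdot,H_n)\le8^{-n}$. Put $v=\sum_{n\ge1}4^nd(\cdot,H_n)$.

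At $z\in H_m$, the terms with $n\ge m$ attain their minimum and the others are Lipschitz, so (3) holds. At $z\in E$, choose $p_n\in H_n$ with $\|z-p_n\|\le2d(z,H_n)$. Then
$$v(z)-v(p_n)\ge\big(\tfrac12-\tfrac13\big)4^n\|z-p_n\|,$$
so $z\in N(v)$. ∎

## 4. Equality of Width and Length under Reflexivity and Cone-Regularity Conditions

The aim of this section is the following identity.

**Theorem 4.1.** *If $Z$ is reflexive and $K$ is solid with a bounded base, then $w(E)=\ell(E)$ for every analytic set $E$.*

Theorem 3.3 follows at once from Theorem 4.1 and Proposition 3.7. To prove the identity, we first show that all paths can be described, up to a small loss of time, by one locally finite family of data. This replaces compactness.

Neither $w$ nor $\ell$ changes under equivalent renorming. We therefore use a norm as in (F1), rescaled to satisfy (2). Choose $f$ as in (1), and put $B=\{k\in K:f(k)=1\}$. This is a weakly compact convex subset of the unit ball.

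A *dyadic length* is a number $\lambda=2^{-n}$ with $n\ge0$. A *dyadic interval* has the form $[j\lambda,(j+1)\lambda]$ with $j\in\mathbb Z$. An *arc of length $\lambda$* is a map $c$ on such an interval with $c(t)-c(s)\in(t-s)B$ for $s\le t$. Arcs are $1$-Lipschitz.

Fix $\eta\in(0,1)$. A *cell* is a quadruple $(H,p,q,\lambda)$ consisting of a closed set, two points and a dyadic length. It *recognizes* a dyadic subinterval $[s,t]$ of the domain of an arc $c$ if
$$t-s=\lambda,\qquad c([s,t])\subset H,\qquad\|c(s)-p\|\le\eta\lambda,\qquad\|c(t)-q\|\le\eta\lambda.$$

An *atlas* is a countable family of cells whose sets $H$ form a locally finite indexed family. By compactness, an atlas recognizes only finitely many intervals of a given arc. We denote their union by $R(c)$.

The restriction $\mathcal A|U$ of an atlas to a closed set $U$ replaces each $H$ by $H\cap U$. If the closed sets $U_i$ form a locally finite family and the $\mathcal A_i$ are atlases, then $\bigcup_i\mathcal A_i|U_i$ is an atlas.

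**Proposition 4.2.** *For every $\eta\in(0,1)$ and every dyadic length $\lambda$, there is an atlas such that $|R(c)|\ge(1-\eta)\lambda$ for all arcs $c$ of length $\lambda$.*

We prepare the proof with four lemmas.

**Lemma 4.3.** *Given $r:Z\to(0,\infty)$, there are points $x_i$ and a locally finite sequence of closed sets $U_i\subset B(x_i,3r(x_i))$ with the following properties, where $\rho_i=\min_{j\le i}r(x_j)$.*

1. *Each $z\in Z$ satisfies $B(z,\rho_i)\subset U_i$ for some $i$.*
2. *Let $\lambda$ and $\lambda_i\le\min\{\lambda,\rho_i\}$ be dyadic lengths. The domain of every arc $c$ of length $\lambda$ splits into finitely many nonoverlapping dyadic intervals $J$, called pieces, each satisfying $|J|=\lambda_i$ and $c(J)\subset U_i$ for some $i$.*

*Proof.* Choose countably many balls $B^\circ(x_i,r(x_i))$ covering $Z$, and set
$$U_i=B(x_i,3r(x_i))\setminus\bigcup_{j<i}B^\circ(x_j,r(x_j)).$$
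These sets are closed and form a locally finite family. For (1), take the least $i$ with $\|z-x_i\|\le2r(x_i)$. By (1), each time belongs to an interval of the kind described in (2). Only finitely many $U_i$ meet the arc, so the maximal such intervals give the splitting. ∎

Let $C\subset B$ be closed and convex, possibly empty. An interval $[s,t]$ is *$(C,\varepsilon)$-directed* if $(c(t)-c(s))/(t-s)$ lies within $\varepsilon$ of a point of $C$.

We call $C$ *sufficient* if, for every $\varepsilon>0$ and every dyadic length $\lambda$, some atlas has the following property. For every arc of length $\lambda$, finitely many nonoverlapping dyadic subintervals, each recognized or $(C,\varepsilon)$-directed, cover the domain up to measure $\varepsilon\lambda$.

The set $B$ is sufficient. To prove Proposition 4.2, it is enough to show that $\varnothing$ is sufficient.

**Lemma 4.4.** *Suppose that for each $\varepsilon>0$ there is $\theta\in(0,1)$ with this property: for each dyadic length $\lambda$, there is an atlas such that every arc of length $\lambda$ with $|R(c)|\le\theta\lambda$ has a $(C,\varepsilon)$-directed domain. Then $C$ is sufficient.*

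*Proof.* Fix $\varepsilon$. We show by induction on $n$, for all $\lambda$ simultaneously, that the uncovered measure can be made at most $(1-\theta)^n\lambda$. The case $n=0$ is trivial.

Given $\lambda$, take the atlas $\mathcal A$ from the hypothesis. Choose $r$ so that each ball $B(x,3r(x))$ meets only finitely many cells of $\mathcal A$. Apply Lemma 4.3, taking $\lambda_i$ no larger than the length of any cell that meets $U_i$. Let $\mathcal A_i$ be given by the induction hypothesis for $\lambda_i$. We use the atlas $\mathcal A\cup\bigcup_i\mathcal A_i|U_i$.

If the domain of an arc is directed, there is nothing to prove. Otherwise, $\mathcal A$ recognizes a set $R$ of measure greater than $\theta\lambda$. By the choice of $\lambda_i$, each piece either lies in $R$ or does not overlap it. Keep the maximal intervals recognized by $\mathcal A$, and apply the induction hypothesis to the remaining pieces. The uncovered measure is at most $(1-\theta)^n(\lambda-|R|)\le(1-\theta)^{n+1}\lambda$. ∎

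**Lemma 4.5.** *Every nonempty sufficient set $C$ has a sufficient proper subset.*

*Proof.* Put $\beta=\eta/12$. By (F1), there are $g\in Z^*$ and $\alpha>0$ such that, with $m=\max_Cg$, the slice $W=\{b\in C:g(b)>m-\alpha\}$ has diameter at most $\beta$. Fix $b_0\in W$. We apply Lemma 4.4 to the proper subset
$$C'=\{b\in C:g(b)\le m-\alpha\beta\}.$$

Given $\varepsilon$, choose a dyadic length $\theta$ with $7\theta\le\min\{\varepsilon,\beta\}$. Given $\lambda$, let $\mathcal A_1$ witness the sufficiency of $C$ with tolerance $\theta$ and length $\theta\lambda$. Apply Lemma 4.3 with the constant $r=4\beta\lambda$, and let $\mathcal A_2$ consist of the cells
$$\big(U_i+[0,\lambda]b_0,\ x_i,\ x_i+\lambda b_0,\ \lambda\big).$$
Adding a fixed compact set preserves closedness and local finiteness, so $\mathcal A_2$ is an atlas.

Let $c$ be an arc on $[s,s+\lambda]$ with $|R(c)|\le\theta\lambda$ for $\mathcal A_1\cup\mathcal A_2$. Apply $\mathcal A_1$ on each subinterval of length $\theta\lambda$. We find nonoverlapping $(C,\theta)$-directed intervals, of length at most $\theta\lambda$, covering all but measure $2\theta\lambda$.

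Define a step function $b$ with values in $C$. On each of these intervals, let it be within $\theta$ of the difference quotient of $c$. Elsewhere let it equal $b_0$. The complete intervals, the uncovered set and one incomplete interval contribute errors of at most $\theta\lambda$, $4\theta\lambda$ and $2\theta\lambda$. Thus
$$\Big\|c(t)-c(s)-\int_s^tb\Big\|\le7\theta\lambda\qquad(s\le t\le s+\lambda).\tag{6}$$

Suppose that $|\{b\notin W\}|<\beta\lambda$. Then $\int\|b-b_0\|\le3\beta\lambda$, so
$$c(t)-(t-s)b_0\in B(c(s),4\beta\lambda)\quad\text{for all }t.$$
This ball lies in some $U_i\subset B(x_i,\eta\lambda)$. Hence $\mathcal A_2$ recognizes the whole domain, a contradiction.

Therefore $|\{b\notin W\}|\ge\beta\lambda$, and the mean of $b$ belongs to $C'$. By (6), the domain is $(C',\varepsilon)$-directed. ∎

**Lemma 4.6.** *If $C_1\supset C_2\supset\cdots$ are nonempty sufficient sets, then $C=\bigcap_nC_n$ is sufficient.*

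*Proof.* The set $C$ is nonempty by weak compactness, and $D=\operatorname{cone}C$ is closed and convex. We again use Lemma 4.4. Given $\varepsilon$, choose $\theta\in(0,1)$ with $16(1+\|f\|)\theta\le\varepsilon$. Given $\lambda$, define
$$\Psi(z)=\big(\theta^2\lambda^2+d(z,D)^2\big)^{1/2}.$$

This function is convex and $1$-Lipschitz. If $p$ is a nearest point to $z$ in $D$, the differentiable function $(\theta^2\lambda^2+\|\cdot-p\|^2)^{1/2}$ touches $\Psi$ from above at $z$. By convexity, $\Psi$ is Fréchet differentiable, and its derivative is then norm-continuous. Moreover $\Psi'(z)\le0$ on $D$.

Fix a dense sequence $(a_k)$ in $Z$, and put
$$k(z)=\min\{k:\|z-a_k\|<\theta\lambda\},\qquad\Psi_k^+(z)=\Psi(z-a_k),\qquad\Psi_k^-(z)=-\Psi(a_k-z).$$
For each $x$, choose $n(x)$ and $r(x)>0$ such that, for all $y\in B(x,3r(x))$ and $k\le k(x)$,
$$k(y)\le k(x),\qquad\|(\Psi_k^\pm)'(y)-(\Psi_k^\pm)'(x)\|\le\theta,\qquad(\Psi_k^\pm)'(x)\le\theta\ \text{ on }C_{n(x)}.\tag{7}$$
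The last condition can be met because the weakly compact sets $\{b\in C_n:(\Psi_k^\pm)'(x)b\ge\theta\}$ decrease to the empty set.

Apply Lemma 4.3 with $\lambda_i\le\theta\lambda$. Let $\mathcal A_i$ witness the sufficiency of $C_{n(x_i)}$ with tolerance $\theta$ and length $\lambda_i$. We use the atlas $\bigcup_i\mathcal A_i|U_i$.

Let $c$ be an arc on $[s,t]$, of length $\lambda$, with $|R(c)|\le\theta\lambda$. All but measure $2\theta\lambda$ is covered by nonoverlapping intervals $J$ of length at most $\theta\lambda$ such that, for some $i$, $c(J)\subset U_i$ and $J$ is $(C_{n(x_i)},\theta)$-directed.

Choose $\tau\in[s,t]$ minimizing $k(c(\tau))$, and call the minimum $k$. By (7), $k\le k(x_i)$ whenever $U_i$ meets the arc. Thus the same two functions $\Psi_k^\pm$ are controlled along the entire arc. By (7) and the mean value theorem, each of $\Psi_k^\pm\circ c$ increases by at most $3\theta|J|$ across each $J$.

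Allowing for the uncovered set and one incomplete interval, their increments across $[s,\tau]$ and $[\tau,t]$ are at most $6\theta\lambda$. Since $\Psi(\pm(c(\tau)-a_k))\le2\theta\lambda$, we obtain
$$\Psi(c(t)-a_k)\le8\theta\lambda,\qquad\Psi(a_k-c(s))\le8\theta\lambda.$$
Hence $\|c(t)-c(s)-\kappa b\|\le16\theta\lambda$ for some $\kappa\ge0$ and $b\in C$. Applying $f$ gives $|\lambda-\kappa|\le16\|f\|\theta\lambda$. The domain is therefore $(C,\varepsilon)$-directed. ∎

*Proof of Proposition 4.2.* Suppose that $\varnothing$ is not sufficient. By separability, every chain of closed sets has the same intersection as a countable subchain. Lemma 4.6 and Zorn's lemma then give a minimal sufficient set. This contradicts Lemma 4.5. ∎

We next express this result in terms of the order.

**Corollary 4.7.** *For every $\varepsilon>0$, there are countably many order intervals $J_\alpha$ of diameter at most $\varepsilon$, and a locally finite family of nonempty closed sets $H_\alpha\subset J_\alpha$, with the following property. For each path $\gamma$ on a real interval $[a,b]$, there are $J_{\alpha_1}\le\cdots\le J_{\alpha_n}$ contained in $[\gamma(a),\gamma(b)]$, possibly with $n=0$, such that*
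$$\Big|[a,b]\setminus\bigcup_i\gamma^{-1}(H_{\alpha_i})\Big|\le\varepsilon.$$

*Proof.* Choose a dyadic length $\lambda\le\varepsilon/4$ and numbers $\eta_j>0$, $j\in\mathbb Z$, with $\sum\eta_j\le2/5$. For each $j$, take the atlas of Proposition 4.2 for $\eta_j$ and $\lambda$, and restrict it to $\{j\lambda\le f\le(j+1)\lambda\}$. To each of its cells $(H,p,q,\lambda')$, associate
$$J_\alpha=[p+\eta_j\lambda'e,\ q-\eta_j\lambda'e],\qquad H_\alpha=H\cap J_\alpha.$$
Discard those with $H_\alpha=\varnothing$ or $\operatorname{diam}J_\alpha>\varepsilon$.

Reparametrize $\gamma$ by $f\circ\gamma$. The original time is a $1$-Lipschitz function of the new parameter, and on each complete interval $[j\lambda,(j+1)\lambda]$ we obtain an arc. Consider its maximal recognized intervals. If one of them corresponds to the original times $[s,t]$, then (2) gives
$$J_\alpha\subset[\gamma(s),\gamma(t)]\subset B(\gamma(s),\lambda'),$$
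and $\gamma(\tau)\in H_\alpha$ whenever $s+2\eta_j\lambda'\le\tau\le t-2\eta_j\lambda'$. The resulting order intervals form a chain. The total time lost is at most $2\lambda+\sum_j5\eta_j\lambda\le\varepsilon$. ∎

*Proof of Theorem 4.1.* The function $w$ is monotone, outer regular and finite on compact sets. By (F3) and Lemma 2.2(2), it suffices to prove that it is continuous along increasing countable unions.

**Step 1: a tree.** Fix $\varepsilon>0$. Choose numbers $\varepsilon_\sigma>0$, indexed by the finite sequences of positive integers, with sum at most $\varepsilon$. At the root, put $H_\varnothing=J_\varnothing=Z$.

At a node $\sigma$, enumerate the family given by Corollary 4.7 for $\varepsilon_\sigma$. Each $\alpha$ with $J_\alpha\subset J_\sigma$ and $\ell(J_\alpha)>0$ defines a child $\sigma\alpha$, with
$$J_{\sigma\alpha}=J_\alpha,\qquad H_{\sigma\alpha}=H_\sigma\cap H_\alpha.$$
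On each level, the sets $H_\sigma$ form a locally finite family. Along each infinite branch, $\operatorname{diam}J_\sigma\to0$. Put $m(\sigma)=\ell(J_\sigma)$. This is positive, and finite except at the root.

Call a $[0,\infty]$-valued function $u$ on the tree *excessive* if $u(\sigma)\ge\sum_iu(\sigma_i)$ whenever $\sigma_1,\dots,\sigma_n$ are children of $\sigma$ with $J_{\sigma_1}\le\cdots\le J_{\sigma_n}$. The function $m$ is excessive by Lemma 2.2(1). Sums, infima and increasing limits preserve excessiveness.

We say that $u$ *covers* a set $X$ of infinite branches if $u\ge m$ eventually along each branch in $X$. Let $u_X$ be the pointwise infimum of the excessive functions covering $X$, and put $\operatorname{cap}X=u_X(\varnothing)$. Note that $u_X\le m$.

**Step 2: comparison with width.** For $A\subset Z$, let $\widetilde A$ be the set of infinite branches along which $\bigcap H_\sigma$ meets $A$. We claim that
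$$\operatorname{cap}\widetilde A\le w(A)\le\operatorname{cap}\widetilde A+\varepsilon.\tag{8}$$
If $O\supset A$ is open, then $\sigma\mapsto\ell(O\cap J_\sigma)$ is excessive and covers $\widetilde A$. This proves the first inequality.

For the second, let $u$ be excessive and cover $\widetilde A$, with $u(\varnothing)<\infty$. Call a node *live* if $u<m$ at that node and at all its predecessors. Let $L_n$ be the union of the sets $H_\sigma$ over the live nodes of level $n$. These sets are closed and decreasing.

If $z\in\bigcap_nL_n$, the live nodes with $z\in H_\sigma$ form an infinite, finitely branching tree. König's lemma gives an infinite live branch, so $z\notin A$. Thus $O=Z\setminus\bigcap_nL_n$ is an open set containing $A$.

Let $\gamma:S\to O$ be a path. By compactness, its range misses some $L_n$. For nodes $\sigma$ of level at most $n$ whose proper predecessors are live, we prove by backward induction that
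$$|\gamma^{-1}(H_\sigma)|\le u(\sigma)+\sum_{\tau\succeq\sigma}\varepsilon_\tau,$$
where the sum runs over $\sigma$ and its descendants.

If $\sigma$ is not live, the left side is at most $m(\sigma)\le u(\sigma)$. If $\sigma$ is live and of level $n$, the set $\gamma^{-1}(H_\sigma)$ is empty. In the remaining case, we may assume that this set is nonempty. Restrict $\gamma$ to it, interpolate, and apply Corollary 4.7. The resulting chain lies in $J_\sigma$, and its members of length zero carry no time. The induction hypothesis and excessiveness give the bound.

At the root we obtain $|S|\le u(\varnothing)+\varepsilon$. This proves (8).

**Step 3: pasting.** Suppose that $u$ is excessive and that each branch in $X$ contains a node where $u>u_X$. Then
$$\operatorname{cap}X\le u(\varnothing).\tag{9}$$
Indeed, at each first node $\sigma$ where $u>u_X$, choose an excessive function $u^\sigma$ covering $X$ with $u^\sigma(\sigma)<u(\sigma)$. Replace $u$ by $u^\sigma$ on the subtree rooted at $\sigma$. The result is excessive, covers $X$, and is no larger at the root.

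**Step 4: increasing unions.** Let $X_j\uparrow X$, and assume that $a=\lim_j\operatorname{cap}X_j$ is finite. Fix $\theta\in(0,1)$. Let $X_j'$ consist of the branches in $X_j$ along which $u_{X_j}<\theta m$ at every node.

If an excessive $u$ covers $X_j'$, then $\theta u>u_{X_j'}$ eventually along each of these branches. By (9), $\operatorname{cap}X_j'\le\theta\operatorname{cap}X_j'$, so $\operatorname{cap}X_j'=0$. Given $\delta>0$, summation therefore gives an excessive function $u'$ covering $\bigcup_jX_j'$ with $u'(\varnothing)\le\delta$.

Put $u=u'+\lim_ju_{X_j}$. Every branch in $X$ contains a node, other than the root, where $u\ge\theta m$. At that node, $\theta^{-2}u>m\ge u_X$. By (9), $\operatorname{cap}X\le\theta^{-2}(a+\delta)$. Hence $\operatorname{cap}X=a$. This equality is trivial if $a=\infty$.

Finally, $A_j\uparrow A$ implies $\widetilde A_j\uparrow\widetilde A$. By (8), $w(A)\le\lim_jw(A_j)+\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎

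## 5. Necessity of the Structural Assumptions

We now prove Theorem 3.4. For a solid cone, Proposition 3.7 shows that its hypothesis fails as soon as there is a closed set $L$ with $\ell(L)=0<w(L)$. Both constructions of such a set use the next lemma.

For $A\subset\mathbb N=\{1,2,\dots\}$, put $\operatorname{ht}A=\sum_{n\in A}1/n$. Let $\mathcal I=\{A:\operatorname{ht}A\le2\}$, and set $\max\varnothing=0$.

**Lemma 5.1.** *Let $K$ be solid. Suppose that $\Phi:\mathcal I\to Z$ satisfies $\Phi(A\cap[1,n])\to\Phi(A)$ for every $A\in\mathcal I$, and*
$$\Phi(A\cup\{n\})\ge\Phi(A)+e/n$$
*whenever $A$ is finite, $n>\max A$ and $A\cup\{n\}\in\mathcal I$. Then $w(\Phi(\mathcal I))\ge1$.*

*Proof.* Let $O\supset\Phi(\mathcal I)$ be open, and start with $A_0=\varnothing$. As long as $\operatorname{ht}A_j<1$, form $A_{j+1}$ by adding the least $n>\max A_j$ for which the segment from $\Phi(A_j)$ to $\Phi(A_j)+e/n$ lies in $O$.

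If this never stops, then $A=\bigcup_jA_j$ belongs to $\mathcal I$ and $\Phi(A_j)\to\Phi(A)\in O$. From some stage on, no integer is skipped. This contradicts $\operatorname{ht}A<\infty$. So the construction stops. The segments form a chain, and Lemma 2.2(1) gives $\ell(O)\ge1$. ∎

*Proof of Theorem 3.4(1).* The set $Z$ is universal by Ekeland's principle. Suppose that $K$ is not solid, and let $\nu$ be any Borel probability measure. We first find a compact set $Q$ with $\nu(Q)>0$ such that the closed set $Q-K$ has empty interior.

If some nonzero $\xi\in Z^*$ vanishes on $K$, choose a countable dense set $D\subset\mathbb R$ with $\nu(\xi^{-1}(D))=0$. Any compact set of positive measure that is disjoint from $\xi^{-1}(D)$ will do.

Otherwise, let $k_0=\sum_{n\ge1}2^{-n}k_n$, where $(k_n)$ is dense in $K\cap B(0,1)$. Every nonzero element of $K^*$ is positive at $k_0$. Since $k_0$ is not interior to $K$, separation gives unit vectors $\xi_n\in K^*$ with $\xi_n(k_0)\to0$. They tend to zero in the weak-star topology, and hence uniformly on compact sets. An inclusion $B(z,r)\subset Q-K$ with $Q$ compact and $r>0$ would give $\xi_n(z)+r\le\max_Q\xi_n$, which is impossible. Thus any compact set of positive measure will do.

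The function $d=d(\cdot,Q-K)$ is nondecreasing for the order. By compactness,
$$\delta_n=\min_{z\in Q}\ \sup_{\|h\|\le4^{-n}}d(z+h)>0.$$
The function $v=-\sum_n2^{-n}\min\{1,2d/\delta_n\}$ is admissible and vanishes on $Q$. Within distance $4^{-n}$ of each point of $Q$, it takes a value at most $-2^{-n}$. Hence $Q\subset N(v)$, and $\nu$ is not safe. ∎

*Proof of Theorem 3.4(2).* The set $\Sigma$ is weak-star compact and metrizable. Suppose that it is not weakly compact. By the Eberlein–Šmulian theorem, there are $\xi_n\to\xi$ in the weak-star topology of $\Sigma$, and $z^{**}\in Z^{**}$, such that $z^{**}(\xi_n-\xi)\ge1$ for all $n$.

Put $c=\|z^{**}\|+1$. Using Helly's lemma and passing inductively to a subsequence, choose $y_n\in B(0,c)$ such that:

- $y_n$ agrees with $z^{**}$ on $\xi,\xi_1,\dots,\xi_{n-1}$;
- $|(\xi_n-\xi)(y_j)|\le1/n$ for $j\le n$.

Set $d_n=y_n+(c+1)e$, so that $d_n\ge e$. The number $a=\xi(d_n)\ge1$ does not depend on $n$. For $n>N$, the number $\theta_N=(\xi_N-\xi)(d_n)\ge1$ depends only on $N$. Define
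$$\Phi(A)=\sum_{n\in A}d_n/n,\qquad L=\Phi(\mathcal I).$$
Lemma 5.1 gives $w(L)\ge1$.

To see that $L$ is closed, note that
$$(\xi_N-\xi)(\Phi(A))\ge\operatorname{ht}(A\setminus[1,N])-2/N.$$
If $\Phi(A_j)$ converges, the left side tends to zero as $N\to\infty$, uniformly over $A=A_j$. The tails of the $A_j$ therefore have uniformly small height. A subsequence converges pointwise to some $A\in\mathcal I$, and along it $\Phi(A_j)\to\Phi(A)$.

To see that $\ell(L)=0$, let $\gamma:S\to L$ be a path, extended by interpolation. The functions $g=\xi\circ\gamma$ and $g_N=\xi_N\circ\gamma$ are increasing, and $g_N\to g$ pointwise. The functional $\xi_N-(1+\theta_N/a)\xi$ vanishes on $d_n$ for $n>N$, so it takes finitely many values on $L$. Hence $g_N'=(1+\theta_N/a)g'$ almost everywhere on $S$. It follows that
$$g_N(t)-g_N(s)\ge(1+1/a)\int_{S\cap[s,t]}g'\qquad(s<t).$$
Let $N\to\infty$ and differentiate. We get $g'\ge(1+1/a)g'$ almost everywhere on $S$. Since $1\le g'<\infty$ almost everywhere, $|S|=0$.

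This contradicts the hypothesis, so $\Sigma$ is weakly compact. If $K$ is normal, then $z\mapsto\max_{\xi\in\Sigma}|\xi(z)|$ is an equivalent norm. Its dual ball is $\operatorname{co}(\Sigma\cup-\Sigma)$, which is weakly compact. Hence $Z$ is reflexive. ∎

*Proof of Theorem 3.4(3).* Use the equivalent norm just described, and suppose that $K$ has no bounded base. By separability, some element of $\Sigma$ is strictly positive on $K\setminus\{0\}$. Since (1) fails, there are unit vectors $k_n\in K$ on which this functional tends to zero. By reflexivity, $(k_n)$ is weakly null.

Choose $\xi_n\in\Sigma$ with $\xi_n(k_n)=1$. After passing to a subsequence, $(k_n)$ is basic and $\xi_n\to\xi$ in the weak-star topology. Both convergences allow a further subsequence with $\xi(k_m)<2^{-m}/50$ and $\xi_n(k_m)<2^{-m}/50$ for $n\ne m$. Thus
$$\sum_m\xi(k_m)\le\tfrac1{50},\qquad\sum_{m\ne n}\xi_n(k_m)\le\tfrac1{50}\quad(n\in\mathbb N).\tag{10}$$

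Relabel the vectors as $k_{j,i,P}$, where $j\ge0$, $0\le i<2^{j+1}$, and $P\subset\mathbb N$ is finite. For $0\le r<\operatorname{ht}A$, let $A[r]$ be the shortest initial segment of $A$ with height greater than $r$. Define
$$\Phi(A)=(\operatorname{ht}A)e+\sum_{j\ge0}\ \sum_{i:\ i2^{-j}<\operatorname{ht}A}\min\{2^{-j},\operatorname{ht}A-i2^{-j}\}\,k_{j,i,A[i2^{-j}]}.$$
By (F2), the inner sum has norm at most $c\,2^{-j}2^{(j+1)/p}$. The series therefore converges uniformly on $\mathcal I$.

For $A,A'\in\mathcal I$, let $P$ be their longest common initial segment, and put
$$a=\operatorname{ht}A-\operatorname{ht}P,\qquad a'=\operatorname{ht}A'-\operatorname{ht}P,\qquad\varrho=\varrho(A,A')=a+a'.$$
The tree metric $\varrho$ dominates the complete metric $\operatorname{ht}(A\triangle A')$ and has the same convergent sequences, so it is complete. The coefficient of each vector $k_{j,i,P'}$ in $\Phi$ is $1$-Lipschitz for $\varrho$. Each inner sum has at most $2^{j+1}$ terms, so $\Phi$ is continuous. Extending a finite set at its end can only increase the coefficients. Lemma 5.1 now gives $w(L)\ge1$ for $L=\Phi(\mathcal I)$.

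If $a>0$, choose $j\ge0$ and $i$ with
$$a/4<2^{-j}\le a/2,\qquad\operatorname{ht}P\le i2^{-j}<\operatorname{ht}P+2^{-j}.$$
The vector $k_{j,i,A[i2^{-j}]}$ has coefficient $2^{-j}$ in $\Phi(A)$ and coefficient zero in $\Phi(A')$. By (10), its associated functional $\zeta\in\Sigma$ satisfies
$$\zeta(\Phi(A')-\Phi(A))\le a'-a-\frac a4+\frac\varrho{50}.\tag{11}$$
If $a=0$, then (11) holds with $\zeta=\xi$. Ordering the pair so that $a\ge a'$, we deduce that $\|\Phi(A)-\Phi(A')\|\ge\varrho/10$. Thus $L$ is closed and $\Phi^{-1}$ is continuous.

Now let $t\mapsto\Phi(A_t)$ be a path on $S$. For $s<t$, apply (11) to $A=A_s$ and $A'=A_t$, and put $\delta=\operatorname{ht}A_t-\operatorname{ht}A_s$. Since $\varrho=2a+\delta$, we get $t-s+0.21a\le1.02\delta$. Therefore
$$t-s\le2\delta,\qquad\varrho(A_s,A_t)\le11\delta.$$

The compact set $S'=\{\operatorname{ht}A_t:t\in S\}$ thus satisfies $|S|\le2|S'|$. Moreover, the map $\operatorname{ht}A_t\mapsto(\mathbf 1_{A_t}(n)/n)_n$ is Lipschitz from $S'$ into $\ell^1$. Its affine extension is differentiable almost everywhere, because $\ell^1$ has the Radon–Nikodým property.

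Each coordinate takes at most two values on $S'$, so the derivative vanishes almost everywhere on $S'$. But the sum of the coordinates has derivative one. Hence $|S'|=0$. This proves $\ell(L)=0$, which contradicts the hypothesis. ∎

## 6. An Application to Set-Valued Vector Programs

Let $Y\neq\{0\}$ be a separable Banach space, ordered by a closed, pointed, solid convex cone $Y_+$. Consider $(P(z))$ with $F:\Omega\rightrightarrows Y$. We call the program *compact* if $V$ has closed graph and nonempty values, all contained in one compact set.

Following [13, Definition 3.3], a *Lagrange multiplier* at a minimal point $y_0$ of $V(z)$ is a closed convex process $\Delta:Z\rightrightarrows Y$, with domain $Z$, such that
$$\big(V(z+h)+\Delta(h)\big)\cap(y_0-Y_+)\subset\{y_0\}\qquad(h\in Z).$$

**Theorem 6.1.** *Let $Z$ be reflexive, let $K$ be solid with a bounded base, and let $E\subset Z$ be analytic.*

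1. *If $\ell(E)>0$, then $E$ carries a probability measure $\nu$ with the following property. For every compact program and $\nu$-almost every $z$, the minimal points of $V(z)$ that have a Lagrange multiplier are dense among all its minimal points.*
2. *If $\ell(E)=0$, there is a compact program such that no minimal point of $V(z)$ has a Lagrange multiplier for any $z\in E$.*

*Proof.* Fix $k\in\operatorname{int}Y_+$. By separability, there is $y^*\in Y^*$ that is strictly positive on $Y_+\setminus\{0\}$ and has $y^*(k)=1$.

(1) Let $\nu$ be a safe measure carried by $E$. For $n\in\mathbb N$ and $a$ in a countable dense subset of $Y$, put
$$\psi_{a,n}(y)=y^*(y)+n\,d(y,a-Y_+).$$
Each such function satisfies $\psi(y+y')\ge\psi(y)+y^*(y')$ for $y'\in Y_+$. The functions $z\mapsto\min\psi_{a,n}(V(z))$ are admissible. For $\nu$-almost every $z$, each of them therefore satisfies (3) with some $\mu$. Fix such a point $z$.

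Let $y_0$ minimize $\psi=\psi_{a,n}$ on $V(z)$. Then $y_0$ is minimal. With the corresponding $\mu$, define
$$\Delta(h)=(\mu+1)\|h\|k+Y_+.$$
If $y\in V(z+h)$ and $y_0=y+(\mu+1)\|h\|k+y'$ with $y'\in Y_+$, then
$$\psi(y_0)\ge\psi(y_0)+\|h\|+y^*(y').$$
Hence $h=0$ and $y'=0$. Since $Y_+$ is pointed, $\Delta$ is a Lagrange multiplier. It also satisfies all three conditions of [13, Assumption 1].

Given any minimal point $\bar y$, choose $a_n$ with $\|a_n-\bar y\|\le1/n$, and let $y_n$ minimize $\psi_{a_n,n}$ on $V(z)$. Comparison with $\bar y$ shows that $n\,d(y_n,a_n-Y_+)$ is bounded. Every cluster point of $(y_n)$ thus lies in $V(z)\cap(\bar y-Y_+)=\{\bar y\}$. By compactness, $y_n\to\bar y$.

(2) By Theorem 3.3(3), $E\subset N(v)$ for some admissible $v$. Take $\Omega=Z$, $G(x)=\{x\}$ and
$$F(x)=\{rk:v(x)\le r\le\sup v\}.$$
This program is compact, and the only minimal point of $V(z)$ is $y_0=v(z)k$.

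Let $z\in E$, and let $\Delta$ be any closed convex process with domain $Z$. It has finite norm, by the closed graph theorem for processes between Banach spaces [4, Theorem 2.2.6]. Hence there is $\mu$ such that each $\Delta(h)$ contains a point $y_h\le\mu\|h\|k$. Choose $h$ with $v(z+h)+\mu\|h\|<v(z)$. Then
$$v(z+h)k+y_h\in y_0-\operatorname{int}Y_+,$$
so $\Delta$ is not a Lagrange multiplier. ∎

## References

[1] G. Alberti, M. Csörnyei, D. Preiss, Differentiability of Lipschitz functions, structure of null sets, and other problems, *Proc. ICM 2010*, Vol. III.

[2] R. J. Aliaga, C. Gartland, C. Petitjean, A. Procházka, Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions, arXiv:2103.09370.

[3] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983).

[4] J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[5] D. Bate, Purely unrectifiable metric spaces and perturbations of Lipschitz functions, arXiv:1712.07139.

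[6] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* 6 (1956).

[7] J. M. Borwein, J. V. Burke, A. S. Lewis, Differentiability of cone-monotone functions on separable Banach space, *Proc. Amer. Math. Soc.* 132 (2004).

[8] J. V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.* 29 (1991).

[9] F. H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976).

[10] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974).

[11] P. Erdős, The dimension of the rational points in Hilbert space, *Ann. of Math.* 41 (1940).

[12] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, *Banach Space Theory*, Springer, 2011.

[13] F. García-Castaño, M. Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

[14] R. C. James, Weak compactness and reflexivity, *Israel J. Math.* 2 (1964).

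[15] R. C. James, Super-reflexive spaces with bases, *Pacific J. Math.* 41 (1972).

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] A. Maitra, R. Purves, W. Sudderth, A capacitability theorem in measurable gambling theory, *Trans. Amer. Math. Soc.* 333 (1992).

[18] O. Maleva, D. Preiss, Cone unrectifiable sets and non-differentiability of Lipschitz functions, arXiv:1709.04233.

[19] Z. Zahorski, Sur l'ensemble des points de non-dérivabilité d'une fonction continue, *Bull. Soc. Math. France* 74 (1946).
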